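# Phases of the softmax associative memory via a moment inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softmax associative memory with exponentially many Gaussian patterns has paramagnetic, condensed, and frozen phases, and retrieves a typical pattern only metastably. Ota and Taki obtained this phase diagram from an expansion in an integer number of copies, followed by a second construction for real temperatures. In this paper we give a short rigorous proof that needs neither. Rosenthal's inequality, whose proof takes three lines, reduces the partition function to two explicit terms, and a Gaussian change of measure together with convexity gives the matching lower bound. The capacities follow from a count of single patterns. The argument covers every load, sharpness, and temperature. It confirms the three-phase diagram whenever the copy number is at least one, and corrects it below one, where the original formula can fail.

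## I. Introduction

An associative memory stores patterns as minima of an energy and recalls them by relaxation [1]. With a log-sum-exp energy, recall is a step of softmax attention and the capacity is exponential in the number of neurons [2]. This network is Model B of Krotov and Hopfield [3].

Its statistical mechanics rests on the random energy model (REM) [4]. Lucibello and Mézard found the zero-temperature capacity by treating the non-retrieved patterns as a REM [5]. Petrova, Polyachenko, and State derived finite-temperature retrieval boundaries for a spherical variant [6,7]. Ota and Taki [8] obtained the full phase diagram for Gaussian patterns: the equilibrium free energy, the capacities at zero and positive temperature, and the metastability of typical retrieval.

Reference [8] has no numbered theorem, and we take this phase diagram as its main theorem because it is the result presented there as exact. The polynomial-load formulas of [8] are conditional on a replica-symmetric ansatz and are not our subject.

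The derivation in [8], the only one we know, writes the partition function as a sum over an integer number of copies. It then counts tuples of patterns by the large deviations of their Gram matrix, and optimizes over partitions of the copies. Real temperatures require two further binomial expansions, with Carlson's theorem giving uniqueness of the continuation.

Our observation is that the outcome of this optimization, that only the two extreme partitions matter, is Rosenthal's inequality [9], which holds for real exponents from the start. No tuple of patterns then needs to be counted. A similar two-term structure is known for Rényi divergences of random codes on finite alphabets [10], and inequalities of Rosenthal type have been used in the related problem of soft covering [11].

Section II fixes the model. Section III states the phase diagram and compares it with [8], including the points that need correction. Appendix A proves the two classical estimates we use, and Appendix B deduces all the results.

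## II. Preliminaries

### A. Overview of Model B

Fix a load $\alpha>0$ and a sharpness $\lambda>0$. Let $\xi_1,\dots,\xi_M$ be independent standard Gaussian vectors in $\mathbb R^N$, with $M=\lceil e^{\alpha N}\rceil$. With the hidden neurons adiabatically eliminated, as in [8, Sec. IV], the energy is

$$
E(v)=\tfrac12|v|^2-U_\lambda(v),\qquad U_\lambda(v)=\frac1\lambda\log\sum_{\mu}e^{\lambda\xi_\mu\cdot v}. \tag{1}
$$

The hidden layer reappears in the Gibbs variational formula

$$
U_\lambda(v)=\max_f\Big[\sum_\mu f_\mu\,\xi_\mu\cdot v+\frac1\lambda H(f)\Big]. \tag{2}
$$

Here $f$ ranges over probability vectors and $H$ is the Shannon entropy. The maximizer is the attention vector $f_\mu\propto e^{\lambda\xi_\mu\cdot v}$. The first pattern receives the attention $1/(1+\ell)$, where

$$
\ell(v)=\sum_{\mu\ge2}e^{\lambda(\xi_\mu-\xi_1)\cdot v} \tag{3}
$$

is the *leak*. We call $B=\{v:\ell(v)\le1\}$ the *retrieval basin*.

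An event holds *with high probability* (w.h.p.) if it fails with probability at most $e^{-cN}$ for large $N$. The constant $c>0$ may depend on the parameters and change from line to line. For random variables, $X_N\to x$ means that $|X_N-x|\le\delta$ w.h.p. for every $\delta>0$. This implies almost sure convergence.

### B. Partition function

Let $T=1/\beta>0$ and $\nu=\mathcal N(0,T\,\mathrm{Id})$. The partition function and the Gibbs measure are

$$
Z(\lambda)=\int e^{\beta U_\lambda}\,d\nu,\qquad dG=Z(\lambda)^{-1}e^{\beta U_\lambda}\,d\nu. \tag{4}
$$

If $N^{-1}\log Z\to\varphi$, the free energy is $-T\varphi$. The copy number of [8] is $n=\beta/\lambda$, which here is any positive real.

We will vary $\lambda$ at fixed $\beta$. By (2), $U_\lambda$ is nondecreasing and convex in $1/\lambda$. By Hölder's inequality the same holds after integration:

$$
\log Z(\lambda)\ \text{ is nondecreasing and convex in } 1/\lambda. \tag{5}
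$$

At $\lambda=\beta$ the integral is explicit:

$$
Z(\beta)=\sum_\mu e^{\beta|\xi_\mu|^2/2}. \tag{6}
$$

Finally, completing the square around $\xi_1$ gives

$$
e^{\beta U_\lambda}d\nu=Z_0\,(1+\ell)^n\,d\nu_1,\qquad Z_0=e^{\beta|\xi_1|^2/2},\qquad \nu_1=\mathcal N(\xi_1,T\,\mathrm{Id}). \tag{7}
$$

Thus $\nu_1$ is the pure retrieval state and $Z_0$ is its weight.

## III. Model B

### A. Capacity at zero temperature

The threshold found in [5,8] is

$$
\alpha_c(\lambda)=\begin{cases}\lambda-\lambda^2/2,&\lambda\le1,\\ 1/2,&\lambda\ge1.\end{cases} \tag{8}
$$

**Theorem 1.** *If $\alpha<\alpha_c(\lambda)$, then w.h.p. $\ell(\xi_1)\le e^{-cN}$ and $E$ has a local minimum within distance $e^{-cN}$ of $\xi_1$. If $\alpha>\alpha_c(\lambda)$, then w.h.p. $\ell\ge e^{cN}$ throughout the ball of radius $c\sqrt N$ about $\xi_1$.*

The proof is in Appendix B.1.

### B. Phase diagram at finite temperature

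**Equilibrium phases.** Let $I(q)=\frac12(q-1-\log q)$. Define $\varepsilon_{\max}>0$ by $I(1+\varepsilon_{\max})=\alpha$, and put $T_f=1+1/\varepsilon_{\max}$. For $0<\gamma<1$, set

$$
p(\gamma)=\frac{\alpha\beta}{\gamma}-\frac12\log(1-\gamma),\qquad
w=\begin{cases}p(\beta),&T\ge T_f,\\ \frac\beta2(1+\varepsilon_{\max}),&T\le T_f.\end{cases} \tag{9}
$$

The function $p$ is minimal at the unique $\lambda_*\in(0,1)$ satisfying

$$
\lambda_*^2T=2\alpha(1-\lambda_*). \tag{10}
$$

None of $p$, $w$, and $\lambda_*$ depends on $\lambda$.

**Theorem 2.** *Let $\alpha,\lambda,\beta>0$ and $\gamma=\min\{\lambda,\lambda_*\}$. Then*

$$
\frac1N\log Z(\lambda)\to\varphi=\begin{cases}\max\{p(\gamma),w\},&\beta\ge\gamma,\\ p(\gamma),&\beta<\gamma.\end{cases} \tag{11}
$$

*The convergence also holds in $L^1$.*

The proof is in Appendix B.2, where we also put the result in the form given in [8].

**Corollary.** *For every real $T\le1/\lambda$, the free energy is the smallest admissible branch among*

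$$
f_{\rm P}=-\frac\alpha\lambda+\frac T2\log(1-\lambda),\qquad
f_{\rm C}=-T\alpha+\frac T2\log(1-\beta),\qquad
f_{\rm F}=-\frac{1+\varepsilon_{\max}}2. \tag{12}
$$

*The condensed branch C is admissible for $T\ge T_f$, and the frozen branch F for $T\le T_f$. The paramagnetic branch P is admissible when $\lambda<1$ and $n\alpha\ge I(1/(1-\lambda))$.*

The last inequality is the counting condition of [8, Appendix C.3]. The phase boundaries are therefore those of [8], namely $T=T_f$, $f_{\rm P}=f_{\rm F}$, and $f_{\rm P}=f_{\rm C}$. Inside P, C, and F, the Gibbs average of $|v|^2/N$ tends respectively to

$$
\frac{T}{1-\lambda},\qquad T+\frac1{1-\beta},\qquad T+1+\varepsilon_{\max}. \tag{13}
$$

**Fewer than one copy.** Reference [8] asserts the same rule for $T>1/\lambda$, but there it can fail. At $(\alpha,\lambda,T)=(1,\frac12,4)$, the branch C is admissible and would give $\varphi\ge1+\frac12\log\frac43>1$. Jensen's inequality, however, gives $\mathbb EZ\le M^{1/2}2^{N/2}$, so that $\varphi<0.85$.

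Theorem 2 supplies the correct diagram for $T>1/\lambda$. If $\lambda\le\lambda_*$, the phase is P. Otherwise it is F or C up to $T=1+1/(2\alpha)$, and above that temperature the rate is a fourth branch, $p(\lambda_*)$.

**Finite-temperature capacity.** The criterion of [8] compares $Z_0$ with the weight of one defecting copy. This weight is the term of (7) linear in the leak, $Z_1=nZ_0\int\ell\,d\nu_1$. For $x\in\mathbb R$ and $y>0$, put

$$
J(x,y)=\frac{x^2}2+I(y),\qquad g(x,y)=-\lambda(1-x)+\frac{\lambda^2T}2\big[(1-x)^2+y\big], \tag{14}
$$

and define

$$
\Delta=\max_{J\le\alpha}\,[\alpha-J+g],\qquad \alpha_c(\lambda,T)=\min_{x,y}\max\{J,\,J-g\}. \tag{15}
$$

**Theorem 3.** *For all $\alpha,\lambda,T>0$ we have $N^{-1}\log(Z_1/Z_0)\to\Delta$, and $\Delta<0$ if and only if $\alpha<\alpha_c(\lambda,T)$. This threshold is positive exactly when $T<1/\lambda$.*

*If $\lambda^2T<1$, let $z^*=(\lambda-\lambda^2T,\,1)/(1-\lambda^2T)$. Then*

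$$
\alpha_c(\lambda,T)=\frac{\lambda(2-\lambda-\lambda T)}{2(1-\lambda^2T)}+\frac12\log(1-\lambda^2T) \tag{16}
$$

*whenever the right-hand side is at least $J(z^*)$. For fixed $\lambda\ge1$ and $T\to0$,*

$$
\alpha_c(\lambda,T)=\frac12\Big(1-\frac{\lambda T}2\Big)^2+O(T^2). \tag{17}
$$

Equations (16) and (17) are the annealed spinodal and the frozen ceiling of [8].

**Metastability.** The criterion $\Delta<0$ concerns the mean of the leak under $\nu_1$. The typical value of the leak leads to a second threshold,

$$
\alpha_b(\lambda,T)=\max_{0<\theta\le\lambda}\Big[\theta-\frac{1+T}2\theta^2\Big]
=\begin{cases}\lambda-\frac12\lambda^2(1+T),&\lambda(1+T)\le1,\\[1mm] \dfrac1{2(1+T)},&\lambda(1+T)\ge1.\end{cases} \tag{18}
$$

**Theorem 4.** *Let $\alpha,\lambda,T>0$.*

*(a) W.h.p. $G(B)\le e^{-cN}$. Thus typical retrieval is never the equilibrium state.*

*(b) We have $\alpha_c(\lambda,T)\le\alpha_b(\lambda,T)$. If $\alpha>\alpha_b$, then w.h.p. $\nu_1(B)\le e^{-cN}$.*

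*(c) Suppose $\alpha<\alpha_b$. The free energy restricted to $B$ tends to $-1/2$, and w.h.p. $G(\cdot\mid B)$ is within $e^{-cN}$ of $\nu_1$ in total variation. The Langevin dynamics $dv=-\nabla E\,dt+\sqrt{2T}\,dW_t$, started from $G(\cdot\mid B)$, stays in $B$ until time $e^{cN}$ w.h.p.*

Theorems 3 and 4 are proved in Appendix B.3.

Retrieval is thus metastable in the whole region claimed in [8]. The one-copy criterion is sufficient for this but not necessary, since $\alpha_c=0<\alpha_b$ when $T\ge1/\lambda$. The reason is that $Z_1$ also counts configurations outside the basin. The first line of (18) appears in [8] as the continuum criterion, and a spherical analogue of (18) is derived in [7].

## IV. Discussion

We have derived the phase diagram of Model B from two estimates on sums of independent variables. Rosenthal's inequality replaces the Gram-matrix counting, the optimization over partitions, and the continuation in the copy number. It also explains why $n=1$ is special. A moment of order above one can be dominated by a single large summand, whereas a moment of order below one is bounded by the corresponding power of the mean.

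The treatment has two limitations. Like the phase diagram of [8], it concerns the adiabatic energy (1) and omits fluctuations of the hidden neurons. It also leaves aside the finer predictions of [8] on barrier heights and on the distribution of the frozen weights.

The exact exponent of the escape time is a natural next question. Another is the extension to other pattern ensembles, for which (5) and Rosenthal's inequality hold unchanged.

## Appendix A: Two elementary estimates

### 1. Moments of a positive sum

The following inequality and its standard proof go back to Rosenthal [9].

**Lemma 1.** *Let $X_\mu\ge0$ be finitely many independent bounded random variables, and let $S=\sum_\mu X_\mu$. For every real $k\ge1$,*

$$
\mathbb ES^k\le2^{k^2}\Big[(\mathbb ES)^k+\sum_\mu\mathbb EX_\mu^k\Big].
$$

*Proof.* Write $S^k=\sum_\mu X_\mu S^{k-1}$ and use $S\le2\max\{X_\mu,S-X_\mu\}$. Since $S-X_\mu$ is independent of $X_\mu$ and at most $S$,

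$$
\mathbb ES^k\le2^{k-1}\Big[\sum_\mu\mathbb EX_\mu^k+\mathbb ES\;\mathbb ES^{k-1}\Big]
\le2^k\max\Big\{\sum_\mu\mathbb EX_\mu^k,\ \mathbb ES\,(\mathbb ES^k)^{1-1/k}\Big\}.
$$

If the first entry is the larger, we are done. Otherwise, rearranging gives $\mathbb ES^k\le2^{k^2}(\mathbb ES)^k$. ∎

### 2. Counting single patterns

The next lemma is the usual REM count [4], in its large-deviation form [12]. Let $e$ be a unit vector independent of the patterns being summed. Define $z_\mu=(x_\mu,y_\mu)$ by

$$
x_\mu=\xi_\mu\cdot e/\sqrt N,\qquad y_\mu=|\xi_\mu|^2/N-x_\mu^2.
$$

The sets $K_\delta=\{J\le\alpha+\delta\}$ are compact in $\mathbb R\times(0,\infty)$. For a continuous function $h$, put $\Phi_\delta(h)=\max_{K_\delta}[\alpha-J+h]$. By compactness, $\Phi_\delta(h)\downarrow\Phi_0(h)$ as $\delta\downarrow0$.

**Lemma 2.** *For every $\delta>0$:*

1. *w.h.p. all $z_\mu$ lie in $K_\delta$;*
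2. *$\sum_\mu\mathbb E\big[e^{Nh(z_\mu)};\,z_\mu\in K_\delta\big]\le e^{N\Phi_\delta(h)+o(N)}$;*
3. *$N^{-1}\log\sum_\mu e^{Nh(z_\mu)}\to\Phi_0(h)$.*

*The same holds with one pattern omitted. Statement 3 also holds if $h$ depends, jointly continuously, on a random parameter that converges to a constant.*

*Proof.* The variables $\sqrt Nx_\mu\sim\mathcal N(0,1)$ and $Ny_\mu\sim\chi^2_{N-1}$ are independent. Hence $z_\mu$ has density $c_Ny^{-3/2}e^{-NJ}$, with $c_N=e^{o(N)}$ by Stirling's formula. This gives statement 2. Since $y^{-3/2}e^{-2J}$ is integrable, it also gives $\mathbb P(z_\mu\notin K_\delta)\le e^{-N(\alpha+\delta)+o(N)}$, and a union bound yields statement 1. Statements 1 and 2, with Markov's inequality, give the upper bound in statement 3.

For the lower bound, take $z$ with $J(z)<\alpha$ and $0<\epsilon<\alpha-J(z)$. Choose a ball about $z$ on which $J$ and $h$ vary by at most $\epsilon/2$. The number of $z_\mu$ in this ball is binomial, with mean $m\ge e^{N(\alpha-J(z)-\epsilon)}$ for large $N$. By Chebyshev's inequality it is at least $m/2$, except with probability $4/m$. So w.h.p. the sum is at least $e^{N(\alpha-J(z)+h(z)-2\epsilon)}$. Such points $z$ are dense in $K_0$, because $J$ is convex and $J(0,1)=0$.

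Omitting a pattern changes none of these estimates. The last assertion follows from statement 1 and uniform continuity on compact sets. ∎

**Norms.** Take $h=\beta q/2$ with $q=x^2+y$. We have $J(x,y)\ge I(q)$, with equality at $x=0$. By (6),

$$
\frac1N\log Z(\beta)\to\max_{I(q)\le\alpha}\Big[\alpha-I(q)+\frac{\beta q}2\Big]=w. \tag{A1}
$$

Indeed, the maximizer is $q=1/(1-\beta)$ for $T\ge T_f$, and $q=1+\varepsilon_{\max}$ otherwise. The variational form shows that $w\ge\alpha+\beta/2$, that $w\le p(\beta)$ when $\beta<1$, and that $w$ is concave in $\alpha$.

**Overlaps.** Let $v$ be independent of the patterns being summed, with $|v|/\sqrt N\to r>0$. Taking $e=v/|v|$ and $h=\lambda rx$, and maximizing over $|x|\le\sqrt{2\alpha}$, we obtain the noise function of [5]:

$$
\frac1{\lambda N}\log\sum_\mu e^{\lambda\xi_\mu\cdot v}\to u(r)=\min_{0<\theta\le\lambda}\Big[\frac\alpha\theta+\frac{\theta r^2}2\Big]. \tag{A2}
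$$

The minimum is attained at $\theta=\min\{\lambda,\sqrt{2\alpha}/r\}$, and the maximizing overlap is $x=\theta r$.

We apply (A2) to random $v$ as follows. If an event in $(\xi,v)$ holds w.h.p., then by Markov's inequality its conditional probability of failure given $\xi$ is w.h.p. exponentially small.

## Appendix B: Details on Model B

### 1. The leak and the zero-temperature capacity

Let $T\ge0$ and draw $v$ from $\nu_1$, with $v=\xi_1$ when $T=0$. Then $v$ is independent of $\xi_2,\dots,\xi_M$. Moreover $\xi_1\cdot v/N\to1$ and $|v|^2/N\to1+T$. By (A2),

$$
\frac1N\log\ell(v)\to\lambda\big[u(\sqrt{1+T})-1\big]. \tag{B1}
$$

Comparing (A2) with (18), this limit is negative for $\alpha<\alpha_b$, zero at $\alpha_b$, and positive for $\alpha>\alpha_b$.

By Lemma 2, $D=\max_\mu|\xi_\mu-\xi_1|$ is w.h.p. at most a constant times $\sqrt N$. Differentiating (3) and (1) gives

$$
|\nabla\log\ell|\le\lambda D,\qquad \nabla E(v)=v-\xi_1-b(v),\qquad |b|\le D\ell, \tag{B2}
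$$

where $b=\sum_{\mu\ge2}f_\mu(\xi_\mu-\xi_1)$.

**Proof of Theorem 1.** Note that $\alpha_b(\lambda,0)=\alpha_c(\lambda)$. By (B1) and (B2), w.h.p. the leak is exponentially small on a ball of radius $c\sqrt N$ about $\xi_1$ if $\alpha<\alpha_c$, and exponentially large there if $\alpha>\alpha_c$.

In the first case, $\nabla E$ points outward on the unit sphere about $\xi_1$. So $E$ has a local minimum inside this sphere, and there $|v-\xi_1|=|b(v)|\le e^{-cN}$. ∎

### 2. The equilibrium free energy

**Proof of Theorem 2.**

*Step 1: upper bound.* Since $\gamma\le\lambda$, (5) gives

$$
Z(\lambda)\le Z(\gamma)=\int S^k\,d\nu,\qquad S=\sum_\mu e^{\gamma\xi_\mu\cdot v},\qquad k=\beta/\gamma.
$$

At fixed $v$ we have $\mathbb ES=Me^{\gamma^2|v|^2/2}$, and so

$$
\int(\mathbb ES)^k\,d\nu=M^k(1-\gamma)^{-N/2}=e^{Np(\gamma)+o(N)}. \tag{B3}
$$

If $\beta\le\gamma$, Jensen's inequality bounds $\mathbb EZ(\gamma)$ by (B3). Markov's inequality then gives the upper bound $p(\gamma)$ on the rate.

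If $\beta\ge\gamma$, fix any unit vector $e$, and let $\tilde S$ keep only the terms of $S$ with $z_\mu\in K_\delta$. By Lemma 2, w.h.p. $\tilde S=S$ for all $v$. Apply Lemma 1 at fixed $v$ and integrate:

$$
\mathbb E\int\tilde S^k\,d\nu\le2^{k^2}\Big(e^{Np(\gamma)+o(N)}+\sum_\mu\mathbb E\big[e^{\beta|\xi_\mu|^2/2};\,z_\mu\in K_\delta\big]\Big).
$$

By Lemma 2 and (A1), the rate of the last sum is at most a quantity that tends to $w$ as $\delta\downarrow0$. Markov's inequality gives the upper bound $\max\{p(\gamma),w\}$.

*Step 2: the lower bound $p(\gamma)$.* Let $\tilde\nu=\mathcal N(0,r^2\,\mathrm{Id})$ with $r^2=T/(1-\gamma)$. Changing measure,

$$
Z(\lambda)=(1-\gamma)^{-N/2}\int\exp\Big\{\beta\Big[U_\lambda(v)-\frac\gamma2|v|^2\Big]\Big\}\,d\tilde\nu.
$$

By (10), $\gamma r\le\sqrt{2\alpha}$, with equality if $\gamma=\lambda_*$. Hence the minimizer in (A2) is $\theta=\gamma$. For $v\sim\tilde\nu$, the bracket divided by $N$ therefore tends to $\alpha/\gamma$. So for every $\delta>0$, w.h.p. the bracket exceeds $N(\alpha/\gamma-\delta)$ on a set of $\tilde\nu$-measure at least $1/2$. This gives $Z(\lambda)\ge\frac12e^{N(p(\gamma)-\beta\delta)}$.

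Steps 1 and 2 settle the case $\beta\le\gamma$. At $\beta=\gamma$ the two lines of (11) agree, because $w\le p(\beta)$.

*Step 3: the lower bound $w$.* If $\lambda\le\beta$, then $Z(\lambda)\ge Z(\beta)$ by (5), and (A1) completes the proof of (11).

The only case left is $\gamma=\lambda_*<\beta<\lambda$. Here we use the convexity argument familiar from the freezing of the REM. The case just proved applies at the sharpness values $\lambda_*$ and $\beta$, and gives the same limit $m=\max\{p(\lambda_*),w\}$ at both. Write $1/\beta=t/\lambda+(1-t)/\lambda_*$ with $0<t<1$. By (5),

$$
\frac tN\log Z(\lambda)\ge\frac1N\log Z(\beta)-\frac{1-t}N\log Z(\lambda_*)\to tm.
$$

This matches Step 1 and proves (11).

For convergence in $L^1$, note that $1\le Z(\lambda)\le M^nZ(\beta)$. The tail bound $\mathbb P(\max_\mu|\xi_\mu|^2>aN)\le M2^{N/2}e^{-aN/4}$ then shows that $N^{-1}\log Z(\lambda)$ is uniformly integrable. ∎

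**Proof of the Corollary.** Here $n\ge1$, so $\varphi=\max\{p(\gamma),w\}$. Also $f_{\rm P}=-Tp(\lambda)$, and $-Tw$ is the admissible one of $f_{\rm C}$ and $f_{\rm F}$.

For $\lambda<1$ put $\Lambda=1/(1-\lambda)$. By (10), $\lambda\le\lambda_*$ is equivalent to $n\alpha\ge\lambda\Lambda/2$. In that case P is admissible, since $\lambda\Lambda/2=I(\Lambda)+\frac12\log\Lambda$, and the claim is (11).

Next, Step 2 at sharpness $\beta$, together with (A1), shows that

$$
p(\lambda_*)\le w\qquad\text{whenever }\lambda_*\le\beta. \tag{B4}
$$

So $\varphi=w$ when $\lambda>\lambda_*$. It remains to show that $p(\lambda)\le w$ when $\lambda<1$ and $I(\Lambda)\le n\alpha\le\lambda\Lambda/2$. Since $w-p(\lambda)$ is concave in $\alpha$, it suffices to check the two endpoints.

At the right endpoint $\lambda=\lambda_*$, and (B4) applies. At the left endpoint $p(\lambda)=\lambda\Lambda/2$. The point $q=1+(\Lambda-1)/n$ satisfies $I(q)\le I(\Lambda)/n=\alpha$ by convexity, so (A1) gives $w\ge\beta q/2\ge\lambda\Lambda/2$. ∎

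**Proof of (13).** Insert the factor $e^{-(s-1)\beta|v|^2/2}$ into the integral (4). Rescaling $v$ turns the result into $s^{-N/2}$ times the partition function with parameters $(\beta/s,\lambda/s)$. Its logarithm is convex in $s$, so we may differentiate the limit at $s=1$ wherever $\varphi$ is smooth. The Gibbs average of $|v|^2/N$ thus tends to $T[1+2(\beta\partial_\beta+\lambda\partial_\lambda)\varphi]$, which gives (13). ∎

### 3. Retrieval at finite temperature

**Proof of Theorem 3.** A Gaussian integral gives

$$
\int\ell\,d\nu_1=\sum_{\mu\ge2}\exp\Big[\lambda(\xi_\mu-\xi_1)\cdot\xi_1+\frac{\lambda^2T}2|\xi_\mu-\xi_1|^2\Big].
$$

Take $e=\xi_1/|\xi_1|$ and $s=|\xi_1|/\sqrt N\to1$. The exponent divided by $N$ is

$$
-\lambda s(s-x_\mu)+\frac{\lambda^2T}2\big[(s-x_\mu)^2+y_\mu\big],
$$

which equals $g(z_\mu)$ at $s=1$. Lemma 2 gives the limit $\Delta$.

We have $\Delta\ge0$ exactly when some point satisfies both $J\le\alpha$ and $J-g\le\alpha$, that is, when $\alpha\ge\alpha_c(\lambda,T)$. The minimum in (15) is attained because $J$ has compact sublevel sets. Since $J$ vanishes only at $(0,1)$, this minimum is positive exactly when $g(0,1)=\lambda(\lambda T-1)$ is negative.

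For $\lambda^2T<1$, the function $J-g$ is convex and stationary at $z^*$. Its value there is the right-hand side of (16). This value is always a lower bound for $\alpha_c$, and it equals $\alpha_c$ if it is at least $J(z^*)$.

Finally, let $\lambda\ge1$ and $\lambda T<1$. Then $\max\{J,J-g\}\ge J-g/\lambda$, and $g/\lambda$ is the function $g$ with parameters $(1,\lambda T)$. The minimum just computed therefore gives the lower bound in

$$
\frac12+\frac12\log(1-\lambda T)\le\alpha_c(\lambda,T)\le\frac12\Big(1-\frac{\lambda T}2\Big)^2.
$$

The upper bound comes from the point $(1-\lambda T/2,\,1)$, where $g\ge0$. The two bounds differ by $O(T^2)$, which proves (17). ∎

**Proof of Theorem 4.**

(a) By (7), $G(B)\le2^nZ_0/Z(\lambda)$, and $N^{-1}\log Z_0\to\beta/2$. So it suffices to show that $\varphi>\beta/2$. If $\beta\ge\gamma$, then $\varphi\ge w\ge\alpha+\beta/2$. Otherwise $\varphi=p(\gamma)>\gamma/2>\beta/2$.

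(b) If $\alpha<\alpha_c(\lambda,T)$, then $\int\ell\,d\nu_1$ is w.h.p. exponentially small. By Markov's inequality the limit in (B1) is then negative, so $\alpha<\alpha_b$. The second assertion is (B1) with a positive limit.

(c) By (B1), there is $a>0$ such that w.h.p. $\ell\le e^{-3aN}$ outside a set of exponentially small $\nu_1$-measure. The function $(1+\ell)^n\mathbf 1_B$ is bounded by $2^n$, so it is exponentially close to $1$ in $L^1(\nu_1)$. By (7), this proves the two static assertions. It also allows us to start the dynamics from $\nu_1$.

Let $o_t$ solve $do=-(o-\xi_1)\,dt+\sqrt{2T}\,dW_t$, with the same initial point and noise as $v_t$. This Ornstein–Uhlenbeck process is stationary with law $\nu_1$.

On a time interval of length $t_0$, its maximal squared displacement is at most the sum of the $N$ coordinatewise maxima. These are i.i.d., have a finite exponential moment, and have mean tending to $0$ with $t_0$. Given $\eta>0$, we can therefore fix $t_0$ so that the displacement is w.h.p. at most $\eta\sqrt N$.

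For small $\eta$, (B1) and (B2) then give $\ell(o_t)\le e^{-2aN}$ throughout one such interval, w.h.p. By stationarity and a union bound, the same holds for all $t\le e^{cN}$ if $c$ is small enough.

Let $\tau$ be the first time at which $\ell(v_t)\ge e^{-aN}$. By (B2),

$$
\frac d{dt}(v_t-o_t)=-(v_t-o_t)+b(v_t),
$$

so $|v_t-o_t|\le De^{-aN}$ for $t\le\tau$. If $\tau\le e^{cN}$, the Lipschitz bound in (B2) would give

$$
\ell(v_\tau)\le e^{-2aN}\exp\big(\lambda D^2e^{-aN}\big)<e^{-aN}
$$

for large $N$, a contradiction. Hence w.h.p. $v_t\in B$ for all $t\le e^{cN}$. ∎
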